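\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Q}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\miss}{\mathrm{miss}}

\title{Under Log Loss, Every Density Estimator Can Be Made Private}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the log loss of any density estimator can be matched under $(\eps,\delta)$-differential privacy. If an algorithm reaches KL divergence $b\ge 1/m$ from $m$ samples, then a private algorithm reaches $1.01\,b$ from $\tilde O(m(mb+\log(1/\delta))/\eps)$ samples. This holds distribution by distribution, on any standard Borel domain, and for arbitrarily large $b$. Thus the fixed-error form of Ashtiani's conjecture, which is false in total variation, is true under log loss. We also prove that a polynomial overhead is necessary.

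The proof identifies a condition, coverability, that is much weaker than learnability. On a coverable class, any algorithm for minimizing a bounded loss can be made private with arbitrarily small extra risk, and any estimator with values in a metric space can be made private at three times its error.
\end{abstract}

\section{Introduction}

A density estimator sees samples from an unknown distribution $p$ and returns a distribution $\hat p$. In the model of Kearns et al.~\cite{KMR}, and in the training of language models, it is judged by its log loss. Equivalently, it is judged by the divergence $\KL(p\|\hat p)$. Can a differentially private (DP)~\cite{DMNS} algorithm always do as well, with a sample size that does not depend on the domain?

In total variation (TV) distance, the answer depends on what is assumed of the estimator. Ashtiani conjectured that learnability implies private learnability. Afzali, Ashtiani, Bie, Kamath, Liu, Mouzakis, and Singhal~\cite{AAB} recently proved this for classes that can be learned to \emph{every} accuracy. To imitate an estimator that uses $m$ samples, their reduction needs a second estimator with error about $1/m$. Some such assumption is needed: Bun, Kamath, Mouzakis, and Singhal~\cite{BKMS} found a class that can be learned to a fixed TV error, although no private algorithm reaches that error with any finite sample size.

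Error $1/m$ is a strong requirement. A misspecified model never attains it. A useful high-dimensional model may lose many nats per sample, and may then be at TV distance almost $1$ from the truth. The agnostic reduction of~\cite{AAB} tolerates a small amount of misspecification, but it also says nothing in this regime. This leaves the following fixed-error form of the conjecture.

\begin{question}\label{q}
Suppose an algorithm attains some finite KL divergence, and nothing else is known about it or about the data distribution. Can a private algorithm attain essentially the same divergence?
\end{question}

We answer Question~\ref{q} affirmatively. The method also reaches beyond density estimation. Thresholds on the line cannot be learned privately under arbitrary marginals~\cite{ALMM}. We show that this obstacle disappears, for every bounded loss, as soon as some non-private algorithm predicts the data with bounded KL divergence.

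\subsection{Results}

The domain $\X$ is a standard Borel space, and $\Delta(\X)$ is the set of distributions on it. Throughout, $\eps,\gamma\in(0,1]$ and $\beta,\delta\in(0,1)$. The notation $\tilde O$ hides polylogarithmic factors in $m$, $1/\gamma$, $1/\eps$ and $1/\beta$.

\begin{theorem}[Log loss can be matched privately; informal version of Theorem~\ref{thm:main}]\label{thm:intro-main}
Let $A:\X^m\to\Delta(\X)$ be any algorithm, and let $b\ge1/m$. There is an $(\eps,\delta)$-DP algorithm that uses
\[
\tilde O\left(\frac{m^2b}{\gamma^2}+\frac{m^2b}{\gamma\eps}+\frac{m\log(1/\delta)}{\eps}\right)
\]
samples and has the following property. On every distribution $p$ for which $\KL(p\|A(S))\le b$ with probability at least $1/2$, it returns $\hat p$ with $\KL(p\|\hat p)\le(1+\gamma)b$ with probability at least $1-\beta$.
\end{theorem}

The theorem involves no distribution class, and $A$ need not be consistent, robust or stable. Its cost is a product rather than a composition: the bound of~\cite{AAB} has the form $m(1/m(\alpha))$, which is doubly exponential when $m(\alpha)$ is exponential in $1/\alpha$.

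\begin{theorem}[A polynomial overhead is necessary; informal version of Theorem~\ref{thm:lower}]
Even if the private algorithm may lose a constant factor in KL divergence, the sample size in Theorem~\ref{thm:intro-main} must be
$\Omega\big(\frac m\eps(\sqrt{mb}+\log(\eps/\delta))\big)$.
\end{theorem}

For constant $\gamma$, the two bounds agree up to logarithmic factors when $mb=O(\log(1/\delta))$. In general we leave a gap between $\sqrt{mb}$ and $mb$. Our algorithms are not computationally efficient, and $\hat p$ is a mixture of outputs of $A$.

The property behind Theorem~\ref{thm:intro-main} is weaker than bounded KL divergence. Call a class $\Q\subseteq\Delta(\X)$ \emph{coverable} if, for every $\eta>0$, some non-private estimator underestimates the density by at most a bounded factor, outside a set of expected mass $\eta$. The factor may be huge and may depend on $\eta$ (Definition~\ref{def:cover}).

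\begin{theorem}[Private learning on coverable classes; informal version of Theorems~\ref{thm:char} and~\ref{thm:tasks}]\label{thm:intro-cover}
A class $\Q$ is coverable if and only if one can privately produce a finite pool of points that is likely to meet any given set of noticeable mass. If $\Q$ is coverable, then on $\Q$:
\begin{enumerate}[label=(\roman*),nosep]
\item the risk of any algorithm, for any bounded loss, can be matched privately up to an additive $\gamma$;
\item any parameter, in any metric space, that can be estimated to error $\alpha$ can be estimated privately to error $3\alpha$.
\end{enumerate}
\end{theorem}

Every TV-learnable class is coverable, so part (ii) contains the qualitative theorem of~\cite{AAB}. Part (i) implies that every VC class is privately learnable under any coverable family of marginals. This was known for families that are smooth with respect to a base measure fixed in advance~\cite{HRS,BSR}. Here the base measure is found from the private data.

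For an example, take all densities on $\mathbb R$ that are bounded by $1$ and have variance at most $1$. This class is not TV-learnable, because it contains the uniform distribution on every subset of $[0,2]$ of measure $1$. No single base distribution serves all its translates. But the estimate $N(x,1)$, built from one sample $x$, has expected KL divergence at most $\frac12\ln(2\pi)+1<2$. So the class is coverable.

\subsection{Techniques}

Like~\cite{AAB}, we start from subsample-and-aggregate~\cite{NRS} and from the idea of running $A$ on synthetic data. Split the data into blocks, and let $q_i$ be the estimate from block $i$. In~\cite{AAB} the product distributions $q_i^m$ are close in TV, so a coupling makes most blocks produce the same synthetic dataset. In our setting they can be almost mutually singular. We know only that $q_i^m\ge e^{-O(mb)}p^m$ on most of the mass of $p^m$. A synthetic dataset may therefore be useful only with probability $e^{-O(mb)}$, and we cannot afford to release exponentially many of them.

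Instead, we release one object from which all of them can be generated. This takes three steps.

\paragraph{Sampling from a small overlap.} Given measures $\nu_1,\dots,\nu_k$, sort their densities at each point. Changing one measure moves this ranking by at most one place. Weighting the $j$th largest density by $e^{\eps j/2}$ therefore gives a private sampler. If most of the measures share a part of mass $e^{-D}$, then about $(D+\log(1/\delta))/\eps$ measures suffice for the sample to lie in most of their supports. No coupling is needed.

\paragraph{Selecting a predictor.} A synthetic dataset that all blocks find plausible may still be useless, since a model trained on it need not predict real data. So each block keeps only those synthetic datasets whose trained model predicts that block's held-out records almost as well as a model trained on real data. Here ``almost'' allows a factor $e^{O(mb)}$. A genuine sample would pass most of these tests, so the overlap survives. Privacy then implies that the selected model also passes a fresh test. We obtain a \emph{public} distribution that is at least $e^{-O(mb)}p^m$ on most of the mass of $p^m$.

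\paragraph{Recovering the log loss.} We may now draw $e^{O(mb)}$ synthetic datasets at no privacy cost and run $A$ on each. One of the results is good. It cannot be recognized from data, because KL divergence can be dominated by events too rare to observe. We therefore mix every candidate with a small multiple of the average of all candidates. This bounds their likelihood ratios, and the exponential mechanism finishes the job.

\paragraph{Related techniques.} The first step is a version for measures of private selection from data-dependent lists~\cite{BNS13,BKSW,GKM20}. Its use of shifted ranks resembles~\cite{FDY}. The closest framework is list global stability~\cite{GKM21,AAL24,AAL25}, where blocks produce finite lists with an exactly common element and filter them by accuracy. We assume no such lists, and our loss cannot be tested directly. Building a candidate list from a public distribution or public samples is the approach of~\cite{BNS19,ABM,BBC}. The tail probability that we use to measure coverage is the coverage profile studied in~\cite{Chen}.

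\subsection{AI Disclosure}
The results and the text of this paper were produced by an AI system.

\section{Preliminaries}

All spaces are standard Borel, and all algorithms are Markov kernels. We write $|\mu|$ for the mass of a finite measure and $\mu|_B$ for its restriction to $B$. We write $d\mu/d\nu$ for the density of the part of $\mu$ that is absolutely continuous with respect to $\nu$. We use a version that is jointly measurable in $\mu$, $\nu$ and the point~\cite[Chapter~1]{Kal}. For distributions $P,Q$ we have $\E_P[dQ/dP]\le1$ and $\KL(P\|Q)=-\E_P\ln(dQ/dP)$.

\begin{definition}[Differential privacy~\cite{DMNS}]
An algorithm $A$ is $(\eps,\delta)$-DP if $\Pr[A(S)\in B]\le e^\eps\Pr[A(S')\in B]+\delta$ for all measurable $B$ and all inputs $S,S'$ that differ in one entry.
\end{definition}

Privacy is preserved by post-processing. It is also preserved when private algorithms are run on disjoint parts of the data, even if each depends on the outputs of earlier ones. We use two further standard facts.

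\begin{fact}[Exponential mechanism~\cite{MT}]\label{fact:em}
Suppose each of $M$ scores changes by at most $\sigma$ when one record changes. There is an $(\eps,0)$-DP algorithm that, with probability at least $1-\beta$, selects a score within $2\sigma\ln(M/\beta)/\eps$ of the largest.
\end{fact}

\begin{fact}[Bernstein's inequality]\label{fact:bern}
If $|\xi|\le B$ and $\E\xi^2\le V$, then the mean $\bar\xi$ of $n$ independent copies satisfies $\Pr[\bar\xi\le\E\xi-u]\le\exp(-nu^2/(2V+4Bu/3))$ for all $u>0$.
\end{fact}

For $D\ge0$, define
\[
\miss_D(P,Q)=P\left[\frac{dQ}{dP}<e^{-D}\right].
\]

\begin{lemma}\label{lem:miss}
For all distributions $P,Q$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\E_Qf\ge e^{-D}(\E_Pf-\miss_D(P,Q))$ for every measurable $f$ with values in $[0,1]$;
\item $\miss_D(P,Q)\le(\KL(P\|Q)+1)/D$;
\item $\miss_{\ell D}(P^\ell,Q^\ell)\le\ell\,\miss_D(P,Q)$;
\item $\miss_{\ln2}(P,Q)\le2\,\TV(P,Q)$.
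\end{enumerate}
\end{lemma}
\begin{proof}
For (a), integrate over the set where $dQ/dP\ge e^{-D}$. For (b), put $a=-\ln(dQ/dP)$ and apply Markov's inequality to $\max\{a,0\}\le a+e^{-a}$. Part (c) is a union bound. Part (d) follows from $\TV(P,Q)=\E_P\max\{1-dQ/dP,0\}$.
\end{proof}

\begin{definition}[Predictors and coverability]\label{def:cover}
A \emph{predictor of length $\ell$} is an algorithm $G:\X^t\to\Delta(\X^\ell)$. It \emph{$(D,\eta)$-covers} $p$ if
\[
\E\,\miss_D(p^\ell,G(T))\le\eta,
\]
where the expectation is over $T\sim p^t$ and the randomness of $G$. A class $\Q$ is \emph{coverable} if for every $\eta>0$ there are $D<\infty$ and a predictor of length $1$ that $(D,\eta)$-covers every $p\in\Q$.
\end{definition}

By Lemma~\ref{lem:miss}(c), a coverable class has such predictors of every length. By Lemma~\ref{lem:miss}(d), a class that is learnable to every TV error is coverable. One fixed KL guarantee also suffices.

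\begin{lemma}\label{lem:klcover}
Let $A:\X^m\to\Delta(\X)$, let $\eta\in(0,1)$, and put $r=\lceil\log_2(2/\eta)\rceil$. For every $\ell$ there is a predictor $G_\ell:\X^{rm}\to\Delta(\X^\ell)$ that $\big(2(\ell b+\ln r+1)/\eta,\ \eta\big)$-covers every $p$ satisfying
\begin{equation}\label{eq:hyp}
\Pr_{S\sim p^m}\big[\KL(p\|A(S))\le b\big]\ge1/2 .
\end{equation}
\end{lemma}
\begin{proof}
Run $A$ on $r$ disjoint groups to obtain $q_1,\dots,q_r$, and output $\frac1r\sum_jq_j^\ell$. Except with probability $\eta/2$, some $q_j$ has $\KL(p\|q_j)\le b$. In that case the KL divergence from $p^\ell$ to the output is at most $\ell b+\ln r$. Apply Lemma~\ref{lem:miss}(b).
\end{proof}

\section{Aggregating Measures}

Let $\nu_1,\dots,\nu_k$ be measures on $\Y$, each of mass at most $1$. Choose a finite measure $\lambda$ that dominates them all. Let $\nu_{(j)}$ be the measure whose density at $y$ is the $j$th largest of the numbers $\frac{d\nu_i}{d\lambda}(y)$. Sorting commutes with multiplication by a nonnegative number, so $\nu_{(j)}$ does not depend on $\lambda$. The choice $\lambda=\sum_i\nu_i$ shows that it depends measurably on the inputs. Note that $\sum_j\nu_{(j)}=\sum_i\nu_i$.

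\begin{algorithm}[ht]
\caption{\textsc{Overlap}}
\begin{algorithmic}[1]
\Require Measures $\nu_1,\dots,\nu_k$ on $\Y$ of mass at most $1$.
\Ensure A point of $\Y\cup\{\bot\}$.
\State Let $W$ equal $\sum_{j=1}^ke^{\eps j/2}\nu_{(j)}$ on $\Y$, and set $W(\{\bot\})=6k/\delta$.
\State \Return a sample from $W/|W|$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:overlap}
\textsc{Overlap} is $(\eps,\delta)$-DP with respect to changing one measure. Moreover, suppose each $\nu_i$ vanishes outside a measurable set $C_i$, and let $0\le j<j^*\le k$. The probability that the output is $\bot$ or lies in at most $j$ of the sets $C_i$ is at most
\[
\frac{7k}{\delta\,|\nu_{(j^*)}|}\,e^{-\eps(j^*-j)/2}.
\]
\end{proposition}
\begin{proof}
\textbf{Privacy.} Use primes for a neighboring input, and take $\lambda$ to dominate both inputs. Then $\nu_{(i+1)}\le\nu'_{(i)}$ for all $i<k$. Hence
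\[
W\le e^{\eps/2}W'+e^{\eps/2}\nu_{(1)}.
\]
The last term has mass at most $2k\le\frac\delta3\min\{|W|,|W'|\}$. Exchanging the roles of the two inputs gives $|W'|\le(e^{\eps/2}+\delta/3)|W|$. So, for every measurable $B$,
\[
\frac{W(B)}{|W|}\le e^{\eps/2}\Big(e^{\eps/2}+\frac\delta3\Big)\frac{W'(B)}{|W'|}+\frac\delta3\le e^\eps\frac{W'(B)}{|W'|}+\delta .
\]

\textbf{Utility.} For $i>j$, the measure $\nu_{(i)}$ gives no mass to the points that lie in at most $j$ of the sets. The event in question therefore has $W$-mass at most $6k/\delta+ke^{\eps j/2}\le(7k/\delta)e^{\eps j/2}$. On the other hand, $|W|\ge e^{\eps j^*/2}|\nu_{(j^*)}|$.
\end{proof}

\section{A Private Predictor}

We now make a predictor $G:\X^t\to\Delta(\X^\ell)$ private. We use a second predictor $F:\X^s\to\Delta(\X^t)$ to propose training sets for $G$. Both may be very inaccurate. In our main application they come from the same estimator $A$.

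Fix $D$ and $\eta$. For $H,R\in\Delta(\X^\ell)$ and $z\in\X^\ell$, say that $H$ \emph{passes the test} $(R,z)$ if
\[
\frac{dH}{d(H+R)}(z)\ \ge\ \eta e^{-D}\,\frac{dR}{d(H+R)}(z).
\]
The test does not involve the unknown distribution. However, for any $P\in\Delta(\X^\ell)$, at $P$-almost every $z$ where $dH/dP$ or $dR/dP$ is positive, it is equivalent to
\begin{equation}\label{eq:test}
\frac{dH}{dP}(z)\ \ge\ \eta e^{-D}\,\frac{dR}{dP}(z).
\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{PrivatePredictor}}
\begin{algorithmic}[1]
\Require Disjoint blocks $(S_i,T_i,Z_i)\in\X^s\times\X^t\times\X^\ell$ for $i\in[k]$.
\Ensure A distribution $\hat H\in\Delta(\X^\ell)$.
\For{each $i\in[k]$}
\State $F_i\gets F(S_i)$ and $R_i\gets G(T_i)$, with independent randomness.
\State Let $\Lambda_i$ be the law of the pair $(T,H)$, where $T\sim F_i$ and $H\gets G(T)$.
\State Let $C_i=\{(T,H):H\text{ passes }(R_i,Z_i)\}$ and $\nu_i=\Lambda_i|_{C_i}$.
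\EndFor
\State Run \textsc{Overlap}$(\nu_1,\dots,\nu_k)$ with parameters $\eps$ and $\delta_0=\min\{\delta,\eta\}$.
\State \Return the second component of its output, or a fixed distribution if the output is $\bot$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Private prediction]\label{thm:predictor}
Let $D\ge0$ and $0<\eta\le10^{-3}$. \textsc{PrivatePredictor} is $(\eps,\delta)$-DP. For a suitable
\[
k=O\left(\frac{D+\log(1/(\eps\delta\eta))}{\eps\sqrt\eta}\right),
\]
it $(2D+\ln(1/\eta),\,27\sqrt\eta)$-covers every $p$ that is $(D,\eta)$-covered by both $F$ and $G$.
\end{theorem}
\begin{proof}
\textbf{Privacy.} Fix the randomness of line 2. Changing one record changes only one measure $\nu_i$. Apply Proposition~\ref{prop:overlap} and average over that randomness.

\textbf{Utility.} Put $P=p^\ell$ and $\theta=\sqrt\eta$. The triples $\omega_i=(F_i,R_i,Z_i)$ are i.i.d., and $\nu_i$ is a function of $\omega_i$. Choose $k$ of the stated order so that
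\begin{equation}\label{eq:k}
(14k/\delta_0)\,e^{D-\eps\theta k/2}\le\theta .
\end{equation}

\emph{The measures overlap.} For the analysis only, draw $T\sim p^t$ and $H\gets G(T)$ independently of the blocks. Let $\Lambda^*$ be the law of $(T,H)$. Define
\[
E_i=C_i\cap\Big\{(T,H):\frac{dF_i}{dp^t}(T)\ge e^{-D}\Big\}.
\]
The measures $\Lambda_i$ and $\Lambda^*$ have the same conditional law of $H$ given $T$. Hence $\nu_i\ge e^{-D}\Lambda^*|_{E_i}$. By~\eqref{eq:test}, the pair $(T,H)$ almost surely lies in $E_i$ unless
\[
\frac{dF_i}{dp^t}(T)<e^{-D},\qquad\text{or}\qquad\frac{dH}{dP}(Z_i)<e^{-D},\qquad\text{or}\qquad\frac{dR_i}{dP}(Z_i)>\frac1\eta .
\]
The first two events have probability at most $\eta$ each, because $F$ and $G$ cover $p$. So does the third, by Markov's inequality.

Let $E$ be the set of pairs that lie in at least $j^*=\lceil(1-\theta)k\rceil$ of the sets $E_i$. Computing densities with respect to $\Lambda^*+\sum_i\nu_i$ shows that $\nu_{(j^*)}\ge e^{-D}\Lambda^*|_E$. By Markov's inequality, $\E[1-\Lambda^*(E)]\le3\eta/\theta=3\theta$. Thus $|\nu_{(j^*)}|\ge e^{-D}/2$, except with probability $6\theta$.

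\emph{The output passes most tests.} We count the output $\bot$ as failing every test. Apply Proposition~\ref{prop:overlap} with $j=\lfloor(1-2\theta)k\rfloor$, and use~\eqref{eq:k}. When $|\nu_{(j^*)}|\ge e^{-D}/2$, the output fails at most $2\theta k$ tests, except with probability $\theta$. Therefore
\[
\frac1k\sum_{i=1}^k\Pr[\hat H\text{ fails }(R_i,Z_i)]\le6\theta+\theta+2\theta=9\theta .
\]

\emph{The output passes a fresh test.} This step is the usual argument that privacy implies generalization~\cite{DFH}. Let $\omega_0=(F_0,R_0,Z_0)$ be an independent copy of $\omega_1$. Let $\hat H^{(i)}$ be the output when $\omega_i$ is replaced by $\omega_0$. The pairs $(\hat H,\omega_0)$ and $(\hat H^{(i)},\omega_i)$ have the same law. Conditioning on $\omega_0,\dots,\omega_k$ and using the privacy of \textsc{Overlap}, we get
\[
\Pr[\hat H\text{ fails }(R_0,Z_0)]=\Pr[\hat H^{(i)}\text{ fails }(R_i,Z_i)]\le e^\eps\Pr[\hat H\text{ fails }(R_i,Z_i)]+\delta_0 .
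\]
Averaging over $i$ bounds the left side by $9e\theta+\eta$.

Finally, $\frac{dR_0}{dP}(Z_0)\ge e^{-D}$ except with probability $\eta$. If this holds and $\hat H$ passes $(R_0,Z_0)$, then~\eqref{eq:test} gives $\frac{d\hat H}{dP}(Z_0)\ge\eta e^{-2D}$. Since $Z_0\sim P$ is independent of $\hat H$,
\[
\E\,\miss_{2D+\ln(1/\eta)}(P,\hat H)\le9e\theta+2\eta\le27\theta.\qedhere
\]
\end{proof}

\section{Main Algorithm and Reduction}

A private predictor lets us run any algorithm on as many synthetic datasets as we like.

\begin{lemma}[Private candidate lists]\label{lem:list}
Let $F,G$ be predictors as in Theorem~\ref{thm:predictor}, let $D\ge1$, and let $L$ be any algorithm on $\X^\ell$. There is an $(\eps,\delta)$-DP algorithm that uses
\[
O\left(\frac{s+t+\ell}{\eps}\Big(D+\log\frac1{\eps\delta}\Big)\log\frac2\beta\right)
\]
samples and returns a list of $e^{O(D)}\log(2/\beta)$ outputs of $L$, with the following guarantee. If $F$ and $G$ both $(D,10^{-5})$-cover $p$, and $\Pr_{Z\sim p^\ell}[L(Z)\in B]\ge1/2$, then the list meets $B$ with probability at least $1-\beta$.
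\end{lemma}
\begin{proof}
Run \textsc{PrivatePredictor} with $\eta=10^{-5}$, and put $D'=2D+\ln(1/\eta)$. Since $27\sqrt\eta<1/10$, we have $\miss_{D'}(p^\ell,\hat H)\le1/4$ with probability at least $3/5$. In that case, by Lemma~\ref{lem:miss}(a), running $L$ on a draw from $\hat H$ gives an element of $B$ with probability at least $e^{-D'}/4$.

Make $\lceil8e^{D'}\rceil$ independent such runs, which is post-processing. One of them lands in $B$ with probability at least $\frac35(1-e^{-2})>\frac12$. Repeat the whole procedure on $\lceil\log_2(1/\beta)\rceil$ disjoint parts of the data, and join the lists.
\end{proof}

Next we select from a list. The candidates may have unbounded likelihood ratios, and even different supports.

\begin{lemma}[Private selection under log loss]\label{lem:select}
Let $q_1,\dots,q_M\in\Delta(\X)$ and $b>0$. Put $\tau=\min\{1,\gamma b\}/4$ and $B=\ln(M/\tau)$. There is an $(\eps,0)$-DP algorithm that uses
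\[
n=O\left(\frac{B\log(2M/\beta)}{b}\Big(\frac1{\gamma^2}+\frac1{\gamma\eps}\Big)\right)
\]
samples. If $\min_j\KL(p\|q_j)\le b$, it returns $\hat p$ with $\KL(p\|\hat p)\le(1+\gamma)b$ with probability at least $1-\beta$.
\end{lemma}
\begin{proof}
Let $\bar q=\frac1M\sum_jq_j$ and $g_j=(1-\tau)q_j+\tau\bar q$. Choose a version $f_j$ of $dg_j/d\bar q$ that takes values in $[\tau,M]$ everywhere. Give $g_j$ the score $\frac1n\sum_i\ln f_j(X_i)$, and return the candidate chosen by the exponential mechanism.

\textbf{Privacy.} Each score has sensitivity at most $B/n$, so Fact~\ref{fact:em} applies.

\textbf{Utility.} Write $K_j=\KL(p\|g_j)$, and suppose that $\KL(p\|q_1)\le b$. Then $K_1\le b-\ln(1-\tau)\le(1+\gamma/2)b$. Every $K_j$ is finite, because $g_j\ge\tau q_1/M$. For $X\sim p$, put
\[
a_j=-\ln\frac{dg_j}{dp}(X),\qquad\xi_j=\ln\frac{f_1(X)}{f_j(X)}=a_j-a_1\quad\text{almost surely}.
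\]
Then $|\xi_j|\le B$ and $\E\xi_j=K_j-K_1$.

To bound the second moment, let $\psi(a)=a+e^{-a}-1$, so that $\E\psi(a_j)\le K_j$. The ratio $\psi(a)/a^2=\int_0^1(1-u)e^{-ua}\,du$ is decreasing, so $\psi(a)\ge a^2/e$ for $a\le1$. By convexity, $\psi(a)\ge a/e$ for $a\ge1$. Since $B\ge1$, we get $\min\{|a|,B\}^2\le eB\psi(a)$ for all $a$. Also $|\xi_j|\le\min\{|a_j|,B\}+\min\{|a_1|,B\}$. Hence
\[
\E\xi_j^2\le2eB(K_j+K_1).
\]

Call $j$ bad if $K_j>(1+\gamma)b$. For bad $j$, the gap $\Gamma_j=K_j-K_1$ is at least $\gamma b/2$, and $K_j+K_1\le\Gamma_j+3b\le7\Gamma_j/\gamma$. Fact~\ref{fact:bern} with $u=\Gamma_j/2$ gives
\[
\Pr[\bar\xi_j\le\gamma b/4]\le\exp\big(-n\gamma^2b/(700B)\big).
\]
So, with probability at least $1-\beta/2$, every bad candidate scores more than $\gamma b/4$ below $g_1$. With probability at least $1-\beta/2$, the exponential mechanism loses at most $2B\ln(2M/\beta)/(\eps n)\le\gamma b/4$. On both events, the selected candidate is not bad.
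\end{proof}

\begin{algorithm}[ht]
\caption{\textsc{LogLossLearner}}
\begin{algorithmic}[1]
\Require A dataset split into two parts, an estimator $A:\X^m\to\Delta(\X)$, and a bound $b$.
\Ensure A distribution $\hat p\in\Delta(\X)$.
\State With $\eta=10^{-5}$, take $G=G_m$ and $F=G_{rm}$ from Lemma~\ref{lem:klcover}.
\State On the first part, compute the list of Lemma~\ref{lem:list} with $L=A$ and failure probability $\beta/2$.
\State On the second part, apply Lemma~\ref{lem:select} to this list with failure probability $\beta/2$.
\State \Return the selected distribution.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main reduction]\label{thm:main}
Let $A:\X^m\to\Delta(\X)$ and $b\ge1/m$. \textsc{LogLossLearner} is $(\eps,\delta)$-DP and uses
\[
O\left(\frac m\eps\log\frac1{\eps\delta}\log\frac2\beta+m\Big(mb+\log\frac m\gamma\Big)\Big(\frac1{\gamma^2}+\frac1{\gamma\eps}\Big)\log^2\frac2\beta\right)
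\]
samples. For every $p$ satisfying~\eqref{eq:hyp}, its output satisfies $\KL(p\|\hat p)\le(1+\gamma)b$ with probability at least $1-\beta$.
\end{theorem}
\begin{proof}
The two stages are private and use disjoint data, so the algorithm is private.

For utility, note that $r$ is an absolute constant. Both predictors read $s=t=rm$ samples, and $F$ has length $t$, as required. By Lemma~\ref{lem:klcover}, both $(D,10^{-5})$-cover $p$ with $D=O(mb)$. By~\eqref{eq:hyp} and Lemma~\ref{lem:list}, the list contains some $q$ with $\KL(p\|q)\le b$, except with probability $\beta/2$. Lemma~\ref{lem:select} then gives the claimed accuracy.

The list size $M$ satisfies $\log(2M/\beta)=O(mb+\log(2/\beta))$, and $\tau\ge\gamma/(4m)$. Adding the sample sizes of the two lemmas gives the stated bound.
\end{proof}

If $b<1/m$, the theorem applies after increasing $m$ to $\lceil1/b\rceil$ and letting $A$ ignore the extra samples.

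\section{Private Learning on Coverable Classes}

Public samples are useful in private learning largely because they meet every given set of noticeable mass~\cite{ABM}. Coverability says exactly when such points can be produced privately.

\begin{theorem}[Characterization]\label{thm:char}
For $\Q\subseteq\Delta(\X)$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\Q$ is coverable.
\item For every $\eta\in(0,1)$ there are $n$, $M$ and a $(1,\frac1{100n})$-DP algorithm $\X^n\to\X^M$ with the following property. For every $p\in\Q$ and every measurable $B$ with $p(B)\ge\eta$, its output on $S\sim p^n$ meets $B$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Coverability supplies a predictor $G$ of length $1$, which reads some number $t$ of samples. It then supplies a predictor $F$ of length $t$. Taking their error parameter small enough, Theorem~\ref{thm:predictor} gives a $(1,\delta)$-DP predictor that $(D,\eta/10)$-covers all of $\Q$ for some $D$. Its sample size $n$ is logarithmic in $1/\delta$, so we can arrange that $\delta\le1/(100n)$.

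With probability at least $4/5$, its output satisfies $\miss_D(p,\hat H)\le\eta/2$, and hence $\hat H(B)\ge e^{-D}\eta/2$. Return $\lceil4e^D/\eta\rceil$ independent draws from $\hat H$.

(b)$\Rightarrow$(a). We first show that the law of the output can be learned, using a max-information argument in the style of~\cite{RRST}. Put $\delta=1/(100n)$. Let $\mu_i$ be the conditional law of the output given the first $i$ records. Thus $\mu_n$ is a known function of the data, while $\mu_0$ depends only on $p$.

Let $B_i$ be a positive Hahn set of $\mu_i-e^2\mu_{i-1}$, chosen measurably. By privacy,
\[
\mu_i(B_i)\le e\,\mu_{i-1}(B_i)+\delta\le\mu_i(B_i)/e+\delta,
\]
so $\mu_i(B_i)\le2\delta$. Since $B_i$ depends only on the first $i$ records, $\E\mu_n(B_i)\le2\delta$. Outside $\bigcup_iB_i$ we have $\mu_n\le e^{2n}\mu_0$. So $\mu_n$ is the sum of a measure with $\mu_0$-density at most $e^{2n}$ and a remainder of expected mass at most $1/50$.

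Let $\hat\mu$ be the average of $N$ independent copies of $\mu_n$. Since $\E\mu_n=\mu_0$, a pointwise variance bound gives
\[
\E\,\TV(\hat\mu,\mu_0)\le e^{2n}/\sqrt N+1/50 .
\]
For a large $N$ that depends only on $n$, we get $\TV(\hat\mu,\mu_0)\le1/4$ with probability at least $1/2$.

Let $q$ be the law of a uniformly random entry of a tuple drawn from $\hat\mu$. On the event above, $q(B)\ge1/(4M)$ for \emph{all} $B$ with $p(B)\ge\eta$. The set where $dq/dp<1/(4M)$, with a $p$-null set removed, has $q$-mass less than $1/(4M)$. Hence $\miss_{\ln(4M)}(p,q)<\eta$. The average of $r$ independent copies of $q$ therefore $(\ln(4Mr),\eta+2^{-r})$-covers $p$. Since $\eta$ and $r$ are arbitrary, $\Q$ is coverable.
\end{proof}

\begin{theorem}[General reduction]\label{thm:tasks}
Let $\Q$ be coverable, and let $L:\X^\ell\to\Y$ be any algorithm. In each case below there is an $(\eps,\delta)$-DP algorithm with output $\hat y$ that meets the stated guarantee for every $p\in\Q$.
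\begin{enumerate}[label=(\roman*)]
\item Let $c:\Y\times\X\to[0,1]$ be a measurable loss, with risk $c_p(y)=\E_{X\sim p}\,c(y,X)$. If $c_p(L(S))\le\rho$ with probability at least $1/2$, then $c_p(\hat y)\le\rho+\gamma$ with probability at least $1-\beta$.
\item Let $d$ be a measurable metric on $\Y$, and fix $\alpha\ge0$. If $d(L(S),y_p)\le\alpha$ with probability at least $3/4$ for some point $y_p$, then $d(\hat y,y_p)\le3\alpha$ with probability at least $1-\beta$.
\end{enumerate}
The sample size is $O(\log(2/(\eps\delta))/\eps)$, with a constant that depends only on $\Q,\ell,\gamma,\beta$.
\end{theorem}
\begin{proof}
Coverability supplies $G$ of length $\ell$, and then $F$, as required by Lemma~\ref{lem:list}. That lemma privately gives a list of size $M$, where $M$ depends only on $\Q,\ell,\beta$. Except with probability $\beta/2$, the list contains a point $y^*$ with $c_p(y^*)\le\rho$ in case (i), or with $d(y^*,y_p)\le\alpha$ in case (ii). We select from the list using fresh data.

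In case (i), score each candidate by its negative empirical risk. By Hoeffding's inequality and Fact~\ref{fact:em}, $O(\log(2M/\beta)(\gamma^{-2}+(\gamma\eps)^{-1}))$ samples suffice.

In case (ii), run $L$ on $K=O(\log(2M/\beta)/\eps)$ disjoint blocks. Score each candidate by the number of these estimates within distance $2\alpha$ of it. This score has sensitivity $1$. Except with probability $\beta/4$, at least $2K/3$ of the estimates are within $\alpha$ of $y_p$, so $y^*$ scores at least $2K/3$. Except with a further probability $\beta/4$, Fact~\ref{fact:em} then returns a candidate that scores more than $K/3$. This candidate is within $2\alpha$ of an estimate that is within $\alpha$ of $y_p$.
\end{proof}

\begin{remark}[Supervised learning]
Suppose that only the marginals of the unlabeled examples form a coverable class, and that there are $J$ labels. Guessing the label uniformly increases $D$ by $\ln J$. So the joint distributions are coverable, whatever the labeling rule. By part (i), every VC class is then privately learnable, including in the agnostic case.
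\end{remark}

\begin{remark}[One predictor serves every task]
Under~\eqref{eq:hyp}, we can first publish $\hat p$ with $\KL(p\|\hat p)\le2b$, using Theorem~\ref{thm:main}. By Lemma~\ref{lem:miss}(b), $\miss_{8\ell b+4}(p^\ell,\hat p^\ell)\le1/4$ for every $\ell$. Any later task of type (i) then needs only $O((\ell b+\log(2/\beta))(\gamma^{-2}+(\gamma\eps)^{-1}))$ further samples.
\end{remark}

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $C\ge1$, $m\ge100C$, $mb\ge6$ and $\delta\le\eps/\sqrt{mb}$. There are two classes, each with an $m$-sample algorithm that satisfies~\eqref{eq:hyp} on the whole class, for which the following holds. Any $(\eps,\delta)$-DP algorithm that attains KL divergence at most $Cb$ with probability $49/50$ on the whole class needs, respectively,
\[
n\ge\frac m{2\eps}\ln\frac{\eps}{3\delta}\qquad\text{and}\qquad n=\Omega\Big(\frac{m\sqrt{mb}}{C\eps}\Big)
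\]
samples.
\end{theorem}
\begin{proof}
\textbf{First class.} For $x\in[0,1]$, let $p_x$ put mass $1/m$ on $x$ and the remaining mass on a blank symbol. With probability at least $1-1/e$, a sample of size $m$ reveals $p_x$ exactly.

Finite KL divergence requires an atom at $x$. A distribution has only countably many atoms. So, by Fubini's theorem, there is an $x$ that is almost surely not an atom of the private algorithm's output on the all-blank dataset. Applying the privacy inequality $j$ times, $x$ is an atom with probability at most $\delta e^{\eps j}/\eps$ when the dataset has $j$ copies of $x$. Since $j\le2n/m$ with probability at least $1/2$, we need $\delta e^{2\eps n/m}/\eps\ge1/3$.

\textbf{Second class.} Put $d=\lfloor mb/2\rfloor\ge mb/3$ and $w=25Cb/d\le1$. For $\theta\in[-1,1]^d$, let $\pi_\theta$ be the product distribution on $\{\pm1\}^d$ with mean $\theta$. Let $p_\theta$ draw from $\pi_\theta$ with probability $w$, and be blank otherwise.

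For the non-private algorithm, keep the known weight $w$ and apply the add-one estimator to each coordinate of the $N$ non-blank samples. We have $\E[1/(1+\mathrm{Bin}(N,u))]\le1/((N+1)u)$. Together with $\KL\le\chi^2$, this bounds the expected divergence per coordinate by $1/(N+1)$. The total expected divergence is thus at most $wd\,\E[1/(N+1)]\le d/(m+1)\le b/2$, which gives~\eqref{eq:hyp}.

For the private lower bound we use fingerprinting~\cite{BUV,BSU}. The output $\hat p$ need not be a product distribution, so we first extract an estimate of $\theta$ from it. Let $h$ be $\hat p$ conditioned on the cube, or the uniform distribution if this is undefined. If $\KL(p_\theta\|\hat p)\le Cb$, then $\KL(\pi_\theta\|h)\le Cb/w=d/25$.

Draw $\theta$ uniformly from $[-1,1]^d$. Given $\theta$, draw $V\sim\pi_\theta$ independently of the data and the algorithm. Let $f_j\in[-1,1]$ be the mean of coordinate $j$ under $h$, given that the earlier coordinates equal $V_1,\dots,V_{j-1}$. Set $f_j=0$ if this is undefined. The chain rule and Pinsker's inequality give $\E_V\|f-\theta\|_2^2\le2\,\KL(\pi_\theta\|h)$. Including the failure event,
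\[
\E\|f-\theta\|_2^2\le2d/25+4d/50<d/6 .
\]

Let $Z_i=\langle f,X_i-\theta\rangle$ if the record $X_i$ is not blank, and $Z_i=0$ otherwise. Fix $j$. Condition on the blank positions, on $V_1,\dots,V_{j-1}$, and on all coordinates of $\theta$ and of the data other than $j$. The conditional mean of $f_j$ given $\theta_j=u$ is a polynomial $g(u)$, because $f_j$ does not use $V_j$. Differentiating the product likelihood and integrating by parts, we obtain
\[
\E\Big[f_j\sum_{i\text{ non-blank}}(X_{ij}-\theta_j)\Big]=\frac12\int_{-1}^1(1-u^2)g'(u)\,du=2\,\E[\theta_jf_j].
\]
Remove the conditioning and sum over $j$. Since $2\theta_jf_j\ge\theta_j^2-(f_j-\theta_j)^2$, we get $\sum_i\E Z_i\ge d/3-d/6=d/6$.

Now condition on $X_i$ being non-blank. Let $f'$ be computed as $f$ was, but with $X_i$ replaced by a blank, and put $Z_i'=\langle f',X_i-\theta\rangle$. Given $\theta$, the vector $f'$ is independent of $X_i$. So $Z_i'$ has mean $0$ and $\E|Z_i'|\le\sqrt d$. Both $Z_i$ and $Z_i'$ are bounded by $2d$ in absolute value. Applying privacy to their positive and negative parts, and removing the conditioning, gives
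\[
\E Z_i\le w\big((e^\eps-1)\sqrt d+4d\delta\big)\le6w\eps\sqrt d .
\]
Hence $n\ge\sqrt d/(36w\eps)=d^{3/2}/(900Cb\eps)$, as claimed.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AAB} M.~Afzali, H.~Ashtiani, A.~Bie, G.~Kamath, P.~Liu, A.~Mouzakis, and V.~Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.
\bibitem{AAL24} M.~Afzali, H.~Ashtiani, and C.~Liaw. Mixtures of Gaussians are privately learnable with a polynomial number of samples. \emph{ALT}, 2024.
\bibitem{AAL25} M.~Afzali, H.~Ashtiani, and C.~Liaw. Agnostic private density estimation for GMMs via list global stability. \emph{ALT}, 2025.
\bibitem{ABM} N.~Alon, R.~Bassily, and S.~Moran. Limits of private learning with access to public data. \emph{NeurIPS}, 2019.
\bibitem{ALMM} N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. \emph{STOC}, 2019.
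\bibitem{BNS13} A.~Beimel, K.~Nissim, and U.~Stemmer. Private learning and sanitization: Pure vs.\ approximate differential privacy. \emph{RANDOM}, 2013.
\bibitem{BNS19} A.~Beimel, K.~Nissim, and U.~Stemmer. Characterizing the sample complexity of pure private learners. \emph{JMLR}, 2019.
\bibitem{BBC} S.~Ben-David, A.~Bie, C.~Canonne, G.~Kamath, and V.~Singhal. Private distribution learning with public data: The view from sample compression. \emph{NeurIPS}, 2023.
\bibitem{BSR} M.~Blanchard, A.~Shetty, and A.~Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.
\bibitem{BKMS} M.~Bun, G.~Kamath, A.~Mouzakis, and V.~Singhal. Not all learnable distribution classes are privately learnable. \emph{ALT}, 2024.
\bibitem{BKSW} M.~Bun, G.~Kamath, T.~Steinke, and Z.~S. Wu. Private hypothesis selection. \emph{NeurIPS}, 2019.
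\bibitem{BSU} M.~Bun, T.~Steinke, and J.~Ullman. Make up your mind: The price of online queries in differential privacy. \emph{SODA}, 2017.
\bibitem{BUV} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem{Chen} F.~Chen, A.~Huang, N.~Golowich, S.~Malladi, A.~Block, J.~Ash, A.~Krishnamurthy, and D.~Foster. The coverage principle: How pre-training enables post-training. Preprint, 2025.
\bibitem{DFH} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{FDY} J.~Fang, W.~Dong, and K.~Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. \emph{CCS}, 2022.
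\bibitem{GKM20} B.~Ghazi, R.~Kumar, and P.~Manurangsi. Differentially private clustering: Tight approximation ratios. \emph{NeurIPS}, 2020.
\bibitem{GKM21} B.~Ghazi, R.~Kumar, and P.~Manurangsi. User-level differentially private learning via correlated sampling. \emph{NeurIPS}, 2021.
\bibitem{HRS} N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis of online and differentially private learning. \emph{NeurIPS}, 2020.
\bibitem{Kal} O.~Kallenberg. \emph{Random Measures, Theory and Applications}. Springer, 2017.
\bibitem{KMR} M.~Kearns, Y.~Mansour, D.~Ron, R.~Rubinfeld, R.~Schapire, and L.~Sellie. On the learnability of discrete distributions. \emph{STOC}, 1994.
\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{NRS} K.~Nissim, S.~Raskhodnikova, and A.~Smith. Smooth sensitivity and sampling in private data analysis. \emph{STOC}, 2007.
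\bibitem{RRST} R.~Rogers, A.~Roth, A.~Smith, and O.~Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. \emph{FOCS}, 2016.
\end{thebibliography}

\end{document}
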